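\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Oh}{\mathcal{O}}

\title{Sharp stability of the object shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The object shape of a distribution on a metric space is known to lie in $[1/2,1]$, and to equal $1/2$ exactly when a random triangle is almost surely degenerate. We strengthen both bounds with remainder terms. Our main result is that the gap to $1/2$ dominates, up to an absolute constant, the product of two errors: that of the best representation of the data on the real line, and that of the best representation on the corners of a Manhattan rectangle. No regularity of the space or the distribution is needed, and the product is of optimal order. We also find the exact exponent of stability in the Gromov--Wasserstein distance of each order $p\in[1,4]$. It is positive for $p<4$ and vanishes at $p=4$.
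\end{abstract}

\section{Introduction}

When the observations are images, graphs or other objects in a metric space $(\mathcal{X},d)$, there is usually no scatter plot to look at, and the geometry of the data has to be read from numerical summaries of the distances. \citet{virta} introduced one such summary, the \textit{object shape} of a distribution $P$,
\begin{align*}
O(P)=\frac{E\{d(X_1,X_2)^2d(X_1,X_3)^2\}}{E\{d(X_1,X_2)^4\}},
\end{align*}
with $X_1,X_2,\ldots$ denoting, here and below, an i.i.d.\ sequence from $P$. The main theorem of that work states that $1/2\le O(P)\le1$. The value $1/2$ occurs exactly when the triangle $X_1,X_2,X_3$ is almost surely degenerate (one side is the sum of the other two), and the value $1$ exactly when it is almost surely equilateral.

Real data will hardly ever attain an endpoint, and so our aim is to determine what a value \textit{near} an endpoint says about $P$. The difficult endpoint is $1/2$, where one would like to conclude that a single real coordinate describes the data well. This is false in general, since the four corners of a rectangle under the Manhattan metric form only degenerate triangles and yet do not embed in $\mathbb{R}$. We show that such rectangles are, quantitatively, the only obstruction:

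\begin{itemize}
\item[(i)] For an absolute constant $c_0>0$, we have $O(P)\ge1/2+c_0L(P)R(P)$, where $L(P)$ and $R(P)$ are the relative errors of the best maps into the line and into a rectangle. In particular, one of the two errors is at most of the order $\{O(P)-1/2\}^{1/2}$.
\item[(ii)] The largest possible Gromov--Wasserstein distance of order $p$ from a distribution with $O(P)\le1/2+\epsilon$ to the minimizers of $O$ is comparable to an explicit power of $\epsilon$, for every $p\in[1,4]$.
\item[(iii)] The bound in (i) is of the right order for all magnitudes of its two factors, already in the Manhattan plane. For diffuse distributions, and in non-positively curved spaces, $L(P)$ is bounded linearly in $O(P)-1/2$, see Section~\ref{sec:cases}.
\end{itemize}

The exact case is classical. \citet{menger} proved that a metric space with only degenerate triangles is isometric to a subset of $\mathbb{R}$ or to one of the above rectangles, known as pseudo-linear quadruples; see also \citet{richmond}. Finite spaces with few non-degenerate triangles were studied by \citet{szabo} and \citet{chvatal}. Averages of the excess in the triangle inequality appear in the theory of rectifiability \citep{hahlomaa,schul}, and the analogous approximation problem for trees is treated by \citet{chatterjee} and \citet{yim}.

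The closest earlier work that we know of is \citet{fassler}. They prove a uniform and an integral quantitative version of Menger's theorem, and show that on Ahlfors 1-regular sets the mean distortion of the best map into $\mathbb{R}$ is controlled by the mean triangular excess. Regularity of this kind excludes atoms, and with them both empirical distributions and the rectangles. We work with the different deficit $O(P)-1/2$ and allow arbitrary, possibly atomic or unbounded, distributions. The two families of minimizers then compete, which is the source of the product in (i) and of the exponents in (ii).

Since samples are covered, the results also give a guarantee for the principal component method that \citet{virta} based on the peeling plot, see Section~\ref{sec:peeling}. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Main result}\label{sec:main}

We take $d$ to be jointly measurable, as it is for Borel distributions on separable spaces, and consider only measurable maps. Write $M_k=E\{d(X_1,X_2)^k\}$. Our only condition is equivalent to the one used in \citet{virta}.

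\begin{assumption}\label{assu}
The distribution $P$ satisfies $0<M_4<\infty$.
\end{assumption}

For $\alpha,\beta\ge0$, the \textit{rectangle} $\mathcal{R}_{\alpha,\beta}$ consists of the points
\begin{align*}
v_0=(0,0),\quad v_1=(\alpha,0),\quad v_2=(0,\beta),\quad v_3=(\alpha,\beta),
\end{align*}
equipped with the Manhattan metric. For a map $f$ from $\mathcal{X}$ to a metric space, let $d_f(x,y)$ be the distance between $f(x)$ and $f(y)$, and let
\begin{align*}
\Delta(f)=E|d(X_1,X_2)^2-d_f(X_1,X_2)^2|.
\end{align*}
We measure how far $P$ is from being linear, rectangular and equilateral by
\begin{align*}
L(P)=\inf_{f}\frac{\Delta(f)}{M_4^{1/2}},\qquad
R(P)=\inf_{g}\frac{\Delta(g)}{M_4^{1/2}},\qquad
V(P)=\frac{\mathrm{var}\{d(X_1,X_2)^2\}}{M_4},
\end{align*}
where $f$ ranges over maps into $\mathbb{R}$ and $g$ over maps into rectangles. All three quantities are scale-invariant and lie in $[0,1]$.

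\begin{theorem}\label{theo:main}
There is an absolute constant $c_0>0$ such that, under Assumption~\ref{assu},
\begin{align}\label{eq:main}
\frac12+c_0L(P)R(P)\le O(P)\le1-\frac12V(P).
\end{align}
Moreover,
\begin{itemize}
\item[(i)] $\min\{L(P),R(P)\}\le c_0^{-1/2}\{O(P)-1/2\}^{1/2}$, and the minimum is zero if and only if $O(P)=1/2$.
\item[(ii)] $1-O(P)\le V(P)\le2\{1-O(P)\}$.
\end{itemize}
\end{theorem}

The statements about $V(P)$ are instances of the variance inequalities of \citet{hoeffding} and are included to complete the picture. The substance of the theorem is the lower bound in \eqref{eq:main}, whose constant does not depend on the dimension, the diameter or the tails of $P$. It says that if $P$ stays away from either family of minimizers, then its error with respect to the other family is at most proportional to $O(P)-1/2$.

We next turn to a standard distance between distributions on different spaces. For $P'$ on $(\mathcal{X}',d')$, the Gromov--Wasserstein distance of \citet{memoli} is, up to a conventional factor,
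\begin{align*}
\mathrm{GW}_p(P,P')=\inf\left\{E|d(X_1,X_2)-d'(Y_1,Y_2)|^p\right\}^{1/p},
\end{align*}
where $(X_1,Y_1),(X_2,Y_2)$ are independent draws from a coupling of $P$ and $P'$, and the infimum is over all couplings. Let $D_p(P)=M_4^{-1/4}\inf\mathrm{GW}_p(P,P')$, with $P'$ ranging over the distributions on $\mathbb{R}$ and on rectangles.

\begin{theorem}\label{theo:gw}
Let $p\in[1,4]$ and denote
\begin{align*}
\gamma(p)=\begin{cases}
1/4, & 1\le p\le2,\\[2pt]
\dfrac{(4-p)(8-p)}{8p(5-p)}, & 2\le p\le4.
\end{cases}
\end{align*}
There are positive constants $k_p,K_p$ such that, for all $\epsilon\in(0,1/2]$,
\begin{align*}
k_p\,\epsilon^{\gamma(p)}\le\sup\{D_p(P)\mid O(P)\le1/2+\epsilon\}\le K_p\,\epsilon^{\gamma(p)},
\end{align*}
where the supremum is over all metric spaces and all $P$ satisfying Assumption~\ref{assu}.
\end{theorem}

As $O(P)$ is a ratio of fourth moments, one might expect $p=4$ to be the natural order. By Theorem~\ref{theo:gw}, it is exactly the order at which stability is lost. The reason is that a rare and remote object can carry a fixed share of $M_4$ while contributing almost nothing to $O(P)-1/2$.

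\section{Example scenarios}\label{sec:cases}

\subsection{Introduction}

We consider three scenarios. The first shows that Theorem~\ref{theo:main} is of optimal order, and in the other two the rectangles can be dispensed with. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

\subsection{Manhattan metric in the plane}

Take the corners $v_0,\ldots,v_3$ of $\mathcal{R}_{1,1}$ and the point $z=(-1,0)$. This space, a four-cycle with a pendant edge, has just one non-degenerate triangle, a property also used by \citet{chvatal}. Let $P_{s,t}$ put the mass $s$ on $v_2$, the mass $t$ on $z$, and equal masses on the other three points.

\begin{theorem}\label{theo:manhattan}
Uniformly in $s,t\in(0,1/5]$,
\begin{align*}
L(P_{s,t})\asymp s,\qquad R(P_{s,t})\asymp t,\qquad O(P_{s,t})-1/2\asymp st.
\end{align*}
\end{theorem}

Thus the two factors in \eqref{eq:main} can be prescribed independently, up to constants, with $O(P)-1/2$ comparable to their product. The choice $s=t$ shows that the square root in Theorem~\ref{theo:main}(i) cannot be improved.

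\subsection{Diffuse distributions}

A map $g$ into a rectangle takes at most four values, so that $d_g(X_1,X_2)=0$ with probability at least $1/4$. Hence $\Delta(g)\ge\theta^2[1/4-\mathrm{pr}\{d(X_1,X_2)<\theta\}]$ for every $\theta>0$. If $\mathrm{pr}\{d(X_1,X_2)<\theta\}\le1/5$, Theorem~\ref{theo:main} therefore gives
\begin{align}\label{eq:diffuse}
L(P)\le\frac{20M_4^{1/2}}{c_0\theta^2}\left\{O(P)-\frac12\right\}.
\end{align}
A linear rate thus requires only control of a single quantile of the distance. At the cost of changing the constant, the level $1/5$ can be replaced by any number below $1/4$. The uniform distribution on $\mathcal{R}_{1,1}$ shows that it cannot be replaced by $1/4$.

\subsection{Spaces of non-positive curvature}

In a CAT(0) space, the distances $d_{ij}$ between any four points satisfy
\begin{align}\label{eq:cs}
|d_{13}^2+d_{24}^2-d_{14}^2-d_{23}^2|\le2d_{12}d_{34},
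\end{align}
see \citet{berg}. Examples include Hilbert spaces, trees and the positive definite matrices under the affine invariant metric. Rectangles with $\alpha,\beta>0$ violate \eqref{eq:cs}, and here a short argument gives a linear bound with an explicit constant.

\begin{theorem}\label{theo:cat}
Let Assumption~\ref{assu} hold and let all quadruples in $\mathcal{X}$ satisfy \eqref{eq:cs}. Then,
\begin{align*}
L(P)\le\frac{2M_4^{1/2}}{M_2}\left\{O(P)-\frac12\right\}.
\end{align*}
\end{theorem}

\section{Peeling plot}\label{sec:peeling}

Minimization peeling \citep{virta} greedily deletes observations so as to lower the sample object shape, and reads the remaining ones as a first principal direction. Theorem~\ref{theo:main}, applied to the empirical distribution $P_*$ of the remaining observations, tells when this reading is justified. If $O(P_*)$ is close to $1/2$, then the squared distances between them are reproduced, with a small mean error, either by real scores or by four clusters at the corners of a rectangle. By \eqref{eq:diffuse}, the first alternative holds whenever the $20\%$ quantile of the distances is comparable to $M_4^{1/4}$.

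The proof also supplies the representations. Taking $\mathcal{X}$ to be the set of remaining observations, the scores in the proof are determined by two of them and the clusters by four. Maps achieving the bound can thus be found by enumeration in polynomial time. The guarantee concerns the subsample that peeling returns, and we do not claim that the greedy search finds the best subsample.

\section{Discussion}

Our bounds are optimal in their orders, but we have not tracked the constant $c_0$. Finding its best value would be needed to turn \eqref{eq:diffuse} into a practical numerical certificate.

The deficit $O(P)-1/2$ is a normalized mean squared area, see \eqref{eq:q} below. It would be interesting to know whether higher Cayley--Menger determinants obey similar product inequalities, with $\mathbb{R}^k$ in place of the line.

\appendix

\section{Proofs of theoretical results}\label{sec:proofs}

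We write $A=\Oh(B)$ for $|A|\lesssim B$ and $d_{xy}=d(x,y)$. In subscripts, a point $x_i$ is abbreviated to $i$. For a triangle with sides $a\le b\le c$, Heron's polynomial is
\begin{align}\label{eq:heron}
\begin{split}
Q&=2(a^2b^2+b^2c^2+c^2a^2)-a^4-b^4-c^4\\
&=(a+b-c)(a-b+c)(-a+b+c)(a+b+c).
\end{split}
\end{align}
We call the first three factors the \textit{slacks}, and the smallest one, $\partial=a+b-c\in[0,a]$, the \textit{excess}. The second factor is at least $a$ and the last two are at least $c$, so
\begin{align}\label{eq:excess}
Q\ge\partial ac^2\ge\partial^2c^2.
\end{align}
Pairing the factors gives, for any labeling of the vertices,
\begin{align}\label{eq:factor}
Q_{xyz}=\{d_{xy}^2-(d_{xz}-d_{yz})^2\}\{(d_{xz}+d_{yz})^2-d_{xy}^2\},
\end{align}
and taking expectations in \eqref{eq:heron} gives
\begin{align}\label{eq:q}
q:=E(Q_{X_1X_2X_3})=6M_4\{O(P)-1/2\}.
\end{align}
The lower bound of \citet{virta} amounts to $q\ge0$.

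Given a base point $x_0$, let $r_x=d(x_0,x)$ and define $c_{xy}\in[-1,1]$ by $d_{xy}^2=r_x^2+r_y^2-2r_xr_yc_{xy}$, with $c_{xy}=1$ if $r_xr_y=0$. Then
\begin{align}\label{eq:gram}
Q_{0xy}=4r_x^2r_y^2(1-c_{xy}^2).
\end{align}
With three points, sorted so that $r_1\le r_2\le r_3$ (ties keep their original order), we associate the \textit{twist}
\begin{align*}
\Phi=r_1r_2r_3|c_{12}-c_{13}c_{23}|\le2r_1r_3^2
\end{align*}
and the \textit{corner map} $g:\mathcal{X}\to\mathcal{R}_{r_1,r_2}$. The latter is given by $g(x)=v_i$, where $i\in\{0,1,2,3\}$ is the smallest index minimizing $d(x,x_i)$. Denote the distance between $v_i$ and $v_j$ by $\rho_{ij}$. For the minimizing index we have $\rho_{0i}\le2r_i\le4r_x$, and hence
\begin{align}\label{eq:growth}
d_{xy}+d_g(x,y)\le5(r_x+r_y).
\end{align}
The idea of the proof is that the mean twist is the main obstacle to a good map into $\mathbb{R}$, whereas twisted triples produce good corner maps. The latter fact is the content of Lemma~\ref{lem:six}, for which the first three lemmas prepare.

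\begin{lemma}\label{lem:four}
Let $r_1\le r_2\le r_3=\ell$ and $\Phi>0$, and put $\Sigma=Q_{012}+Q_{013}+Q_{023}+Q_{123}$. Then,
\begin{itemize}
\item[(i)] $d_{ij}=\rho_{ij}+\Oh(\Sigma/\Phi)$ for all $i,j\in\{0,1,2,3\}$.
\item[(ii)] If $d_{01},d_{23}\le\ell/2$, then $\Phi\lesssim\ell^2\eta+\Sigma/\ell$, where $\eta=|d_{02}+d_{13}-d_{03}-d_{12}|$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:four}]
For $i,j\in\{1,2\}$, let $a_i=r_ic_{i3}$, $b_i=\ell-a_i\ge0$ and $H_{ij}=r_ir_jc_{ij}-a_ia_j$. Then $\Phi=\ell|H_{12}|$, $H_{ii}=Q_{0i3}/(4\ell^2)$ and
\begin{align}\label{eq:coord}
\begin{split}
&d_{0i}^2=a_i^2+H_{ii},\qquad d_{i3}^2=b_i^2+H_{ii},\\
&d_{12}^2=(a_1-a_2)^2+H_{11}+H_{22}-2H_{12}.
\end{split}
\end{align}
By \eqref{eq:gram},
\begin{align*}
Q_{012}/4=a_1^2H_{22}+a_2^2H_{11}+H_{11}H_{22}-H_{12}(H_{12}+2a_1a_2).
\end{align*}
By the symmetry of \eqref{eq:coord}, the same formula with $b_i$ in place of $a_i$ gives $Q_{123}/4$. In both formulas the first three terms are $\Oh(\Sigma)$, because $|a_i|,b_i\le2\ell$ and $H_{ii}\le\ell^2$. Writing $\sigma=\Sigma/\Phi$ and dividing by $H_{12}$, we get
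\begin{align}\label{eq:two}
H_{12}+2a_1a_2=\Oh(\ell\sigma),\qquad H_{12}+2b_1b_2=\Oh(\ell\sigma).
\end{align}
As $b_1b_2-a_1a_2=\ell(\ell-a_1-a_2)$, subtraction yields $a_1+a_2=\ell+\Oh(\sigma)$. Equivalently, $a_1=b_2+\Oh(\sigma)$ and $a_2=b_1+\Oh(\sigma)$, and in particular $|a_i|=a_i+\Oh(\sigma)$.

Next, $H_{ii}\le\sigma\Phi/(4\ell^2)\le\sigma r_1/2$. Thus $0\le r_i-|a_i|\le H_{ii}/r_i\le\sigma/2$, so that $a_i=r_i+\Oh(\sigma)$ and $d_{03}=\ell=r_1+r_2+\Oh(\sigma)$. Furthermore,
\begin{align*}
d_{23}=(b_2^2+H_{22})^{1/2}=(r_1^2+H_{22})^{1/2}+\Oh(\sigma)=r_1+\Oh(\sigma),
\end{align*}
and likewise $d_{13}=r_2+\Oh(\sigma)$. Finally, \eqref{eq:coord} and \eqref{eq:two} give $d_{12}^2=(a_1+a_2)^2+\Oh(\ell\sigma)=\ell^2+\Oh(\ell\sigma)$, whence $d_{12}=\ell+\Oh(\sigma)$. This proves (i).

In (ii), we have $a_2\ge\ell-d_{23}\ge\ell/2$ and $b_1\ge\ell-d_{01}\ge\ell/2$. By \eqref{eq:coord}, $d_{02}=a_2+\Oh(\Sigma/\ell^3)$ and $d_{13}=b_1+\Oh(\Sigma/\ell^3)$, and so $d_{12}=a_2-a_1+\Oh(\eta+\Sigma/\ell^3)$. Since $d_{12}+|a_2-a_1|\le4\ell$, the last identity in \eqref{eq:coord} gives $|H_{12}|\lesssim\ell\eta+\Sigma/\ell^2$, as required.
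\end{proof}

The next lemma is a perturbed form of the step in Menger's theorem that forbids adding a fifth point to a rectangle. For related statements on almost circular points, see \citet[Appendix A]{fassler}.

\begin{lemma}\label{lem:five}
Let $\rho_{ij}$ be the distances in any rectangle $\mathcal{R}_{\alpha,\beta}$. Assume that, for all distinct $i,j\in\{0,1,2,3\}$, we have $|d_{ij}-\rho_{ij}|\le\tau$ and the triangle $z,x_i,x_j$ has excess at most $\tau$. Then $u=\min_id(z,x_i)$ satisfies $\min(u,\alpha,\beta)\lesssim\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:five}]
By the symmetries of the rectangle, we may take $u=d(z,x_0)$. For $i=1,2,3$, the triangle $z,x_0,x_i$ then has a longest side ending at $x_i$. Hence $d(z,x_i)=\rho_{0i}+e_iu+\Oh(\tau)$ for some signs $e_i\in\{-1,1\}$. Up to $\Oh(\tau)$, the slacks of the triangles $z,x_1,x_2$ and $z,x_2,x_3$ are, respectively,
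\begin{align*}
&(e_1+e_2)u,&&2\alpha+(e_1-e_2)u,&&2\beta+(e_2-e_1)u,\\
&(e_2-e_3)u,&&2\alpha+(e_3-e_2)u,&&2\beta+(e_2+e_3)u.
\end{align*}
The minimum of each row is therefore $\Oh(\tau)$. If $e_1=e_2$, the first row gives the claim. Otherwise, exchanging the two axes if necessary, let $e_1=-1$ and $e_2=1$. If $e_3=1$, the inequality $d(z,x_3)\le d(z,x_1)+d_{13}$ gives $u\lesssim\tau$. If $e_3=-1$, the second row reads $2u,2\alpha-2u,2\beta$. The claim follows again, because $d(z,x_1)\ge u$ implies $2\alpha-2u\ge\alpha-\Oh(\tau)$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $0<r_x,r_y\le r_z/4$ and put $t_x=(r_z-d_{xz})/r_x\in[-1,1]$, and similarly for $t_y$. Then,
\begin{align*}
r_z^2r_x^2(1-t_x^2)\le Q_{0xz},\qquad r_z^2r_xr_y|c_{xy}-t_xt_y|\le Q_{0xz}+Q_{0yz}+Q_{xyz}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:far}]
For each of the three triangles, the second factor in \eqref{eq:factor} is at least $(3r_z/2)^2-(r_z/2)^2=2r_z^2$. The first factors are non-negative and equal $F_x=r_x^2(1-t_x^2)$, $F_y=r_y^2(1-t_y^2)$ and $F_x+F_y-2r_xr_y(c_{xy}-t_xt_y)$. Both bounds follow.
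\end{proof}

\begin{lemma}\label{lem:six}
Let $\Phi$ and $g$ be the twist and the corner map of $x_1,x_2,x_3$, and let $x_4,x_5\in\mathcal{X}$ be arbitrary. Then,
\begin{align*}
\Phi\,|d_{45}^2-d_g(x_4,x_5)^2|\lesssim W:=\sum_TQ_T\sum_{k\notin T}r_k,
\end{align*}
where $T$ runs over the three-element subsets of $\{0,\ldots,5\}$.
\end{lemma}

It is essential that each weight $r_k$ comes from a point outside its triangle. This will let us factor the expectations by independence.

\begin{proof}[Proof of Lemma \ref{lem:six}]
As $W$ is symmetric in $x_1,\ldots,x_5$, we take $r_1\le r_2\le r_3$ and $r_5\le r_4$. We may assume that $\Phi>0$ and, by \eqref{eq:growth}, that $r_4>0$. Put
\begin{align*}
\alpha=r_1,\quad\beta=r_2,\quad\ell=r_3,\quad\rho_{45}=d_g(x_4,x_5),\quad\lambda=W/(\Phi r_4).
\end{align*}
We have to show that $|d_{45}^2-\rho_{45}^2|\lesssim\lambda r_4$. By \eqref{eq:growth}, this holds if $|d_{45}-\rho_{45}|\lesssim\lambda$, and in particular if $r_4\lesssim\lambda$. Below, $\delta\in(0,1)$ is a sufficiently small absolute constant. The constants in the estimates that we derive from $\lambda<\delta r_4$ and $\lambda<\delta\alpha$ do not depend on it.

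\textit{Step 1: a remote point.} Assume that $r_4\ge4\ell$ and use Lemma~\ref{lem:far} with $z=x_4$. We have
\begin{align*}
|c_{12}-c_{13}c_{23}|\le(1-t_3^2)+\sum_{1\le i<j\le3}|c_{ij}-t_it_j|.
\end{align*}
After multiplication by $r_1r_2r_3r_4^2$, the first term is at most $r_1Q_{034}$. The term indexed by $i,j$ is at most $r_k(Q_{0i4}+Q_{0j4}+Q_{ij4})$, where $\{i,j,k\}=\{1,2,3\}$. Thus $\Phi r_4^2\le4W$, that is, $r_4\le4\lambda$, and the claim holds.

From now on we may therefore assume that $r_4<4\ell$ and $\lambda<\delta r_4$. Since $\Sigma\le W/r_4=\lambda\Phi$, Lemma~\ref{lem:four}(i) gives
\begin{align}\label{eq:close}
d_{ij}=\rho_{ij}+\Oh(\lambda),\qquad i,j\in\{0,1,2,3\}.
\end{align}
In particular $\ell\le2\beta+\Oh(\delta\ell)$, so that $\beta\ge\ell/3$. Each of $r_2,r_3,r_4$ is then at least $r_4/12$, and hence
\begin{align}\label{eq:QT}
Q_T\le12\lambda\Phi\le24\lambda\alpha\ell^2\qquad\mbox{for all }T\ne\{2,3,4\}.
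\end{align}

\textit{Step 2: two clusters.} We claim that, for $k=4,5$,
\begin{align}\label{eq:cluster}
s_k:=\min(d_{0k},d_{3k})\lesssim\alpha+\lambda.
\end{align}
By \eqref{eq:close}, $w=\max(d_{01},d_{23})\lesssim\alpha+\lambda$, so we may assume that $s_k>40w$. As $s_k<4\ell$, this forces $w<\ell/10$. The triangle $\{0,3,k\}$ has shortest side at least $s_k/4$ and longest side at least $\ell$. Its last three factors in \eqref{eq:heron} are thus at least $s_k/4$, $\ell$ and $\ell$.

Replace the vertex $0$ by $i\in\{0,1\}$ and the vertex $3$ by $j\in\{2,3\}$. Each factor changes by at most $4w$, and so the last three retain at least half of their size. If $e_{ij}\ge0$ is the new value of the first factor, then $Q_{ijk}\ge e_{ij}s_k\ell^2/32$. Moreover, $e_{ij}=\pm d_{ik}\pm d_{jk}\pm d_{ij}$ with signs that do not depend on $i,j$. Hence, by \eqref{eq:QT},
\begin{align*}
\eta=|e_{02}+e_{13}-e_{03}-e_{12}|\lesssim\frac{\lambda\Phi}{s_k\ell^2}.
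\end{align*}
Lemma~\ref{lem:four}(ii) now gives $\Phi\lesssim\lambda\Phi/s_k+\lambda\Phi/\ell\lesssim\lambda\Phi/s_k$, which proves \eqref{eq:cluster}.

By the definition of $g$ and \eqref{eq:close}, we have $|d_{45}-\rho_{45}|\le s_4+s_5+\Oh(\lambda)\lesssim\alpha+\lambda$. This finishes the proof if $\lambda\ge\delta\alpha$. We assume in the remaining steps that $\lambda<\delta\alpha$.

\textit{Step 3: four clusters.} Call a triangle large if one of its sides is at least $\ell/8$. Then
\begin{align}\label{eq:large}
Q_T\lesssim\lambda\alpha\ell^2\qquad\mbox{for every large }T.
\end{align}
By \eqref{eq:QT}, only $T=\{2,3,4\}$ needs checking. We have $d_{23},s_4\lesssim\alpha$. If $s_4=d_{04}$, then $r_4\lesssim\alpha$. If $s_4=d_{34}$, then all sides of the large triangle $T$ are $\Oh(\alpha)$, and again $r_4<4\ell\lesssim\alpha$. In both cases $Q_{234}\le W/r_1=\lambda\Phi r_4/\alpha\lesssim\lambda\Phi$, proving \eqref{eq:large}.

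It follows that every triangle $T$ has excess $\Oh(\sqrt{\lambda\alpha})$. For large $T$ this comes from \eqref{eq:excess}. If $T$ is not large, then for some $k\in\{0,3\}$ the point $x_k$ is at distance at least $\ell/2$ from one vertex of $T$, and so at least $3\ell/8$ from all of them. For distinct $i,j\in T$ the triangle $\{i,j,k\}$ is large, and its second factor in \eqref{eq:factor} is at least $\ell^2/2$. Thus $d_{ij}=|d_{ik}-d_{jk}|+\Oh(\sqrt{\lambda\alpha})$. The three real numbers $d_{ik}$, $i\in T$, form a triangle of zero excess, and the assertion follows.

We now apply Lemma~\ref{lem:five} to $z=x_4$ and $z=x_5$, with $\tau=\Oh(\sqrt{\lambda\alpha})=\Oh(\sqrt\delta\,\alpha)$. For small $\delta$, it shows that each of $x_4,x_5$ is within $\alpha/30$ of its nearest point among $x_0,\ldots,x_3$. We also take $\delta$ so small that the errors in \eqref{eq:close} are at most $\alpha/30$.

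\textit{Step 4: a linear error bound.} Let $g(x_4)=v_i$ and $g(x_5)=v_j$. In the quadruple $x_0,\ldots,x_3$, substitute $x_4$ for $x_i$, or $x_5$ for $x_j$, or, when $i\ne j$, both. The distances $d'$ of the new quadruple are within $\alpha/10$ of those of the rectangle. In each of its four triangles, the side corresponding to a diagonal is thus the longest and exceeds $\beta\ge\ell/3$, and all sides are at least $9\alpha/10$. By \eqref{eq:excess} and \eqref{eq:large}, the four excesses are $\Oh(\lambda)$. That is, up to $\Oh(\lambda)$,
\begin{align*}
d'_{03}=d'_{01}+d'_{13}=d'_{02}+d'_{23},\qquad d'_{12}=d'_{01}+d'_{02}=d'_{13}+d'_{23}.
\end{align*}
Adding and subtracting gives, again up to $\Oh(\lambda)$,
\begin{align}\label{eq:opposite}
d'_{01}=d'_{23},\qquad d'_{02}=d'_{13},\qquad d'_{03}=d'_{12}.
\end{align}

If $i\ne j$, make both substitutions. By \eqref{eq:opposite}, $d_{45}$ is within $\Oh(\lambda)$ of the distance between the two points that were not replaced. By \eqref{eq:close}, that distance is $\rho_{45}+\Oh(\lambda)$, and we are done.

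If $i=j$, then $\rho_{45}=0$. Let $k=3-i$ index the opposite corner. Making the substitutions one at a time, \eqref{eq:opposite} gives $d_{4k}-d_{5k}=\Oh(\lambda)$. Also $d_{4k},d_{5k}\ge\beta\ge d_{45}$, so that $(d_{4k}+d_{5k})^2-d_{45}^2\ge\ell^2/3$. The set $\{4,5,k\}$ omits one of $1,2,3$, whence $Q_{45k}\le W/\alpha\le2\lambda r_4\ell^2$. Now \eqref{eq:factor} yields $d_{45}^2\lesssim\lambda^2+\lambda r_4\lesssim\lambda r_4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By Markov's inequality, we can choose the base point $x_0$ so that
\begin{align}\label{eq:base}
E(Q_{0X_1X_2})\le3q,\qquad E(r_{X_1}^4)\le3M_4.
\end{align}
Let $\mu=E(r_{X_1})$, which is positive since $M_4>0$, and define
\begin{align*}
A_{xy}=\min(r_x,r_y,\mu)\,r_xr_y(1-c_{xy}^2).
\end{align*}
Let $\bar A=E(A_{X_1X_2})$ and let $\bar\Phi$ be the expected twist of $X_1,X_2,X_3$. Denote by $\Delta_R$ the infimum of $\Delta(g)$ over all corner maps. We first show that
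\begin{align}\label{eq:rect}
(\bar\Phi+\bar A)\Delta_R\lesssim\mu q.
\end{align}

Apply Lemma~\ref{lem:six} to $X_1,\ldots,X_5$. Conditionally on $X_1,X_2,X_3$, its left-hand side has mean $\Phi\Delta(g)\ge\Phi\Delta_R$. By independence and \eqref{eq:base}, each term of $W$ has mean at most $3\mu q$. Hence $\bar\Phi\Delta_R\lesssim\mu q$.

For $\bar A$, take any $x,y,z$ with $0<r_x\le r_y$. If $r_z<4r_y$, then \eqref{eq:gram} gives $r_z^2A_{xy}\le r_zQ_{0xy}$. Otherwise, Lemma~\ref{lem:far} and the inequality $1-c_{xy}^2\le2|c_{xy}-t_xt_y|+(1-t_x^2)+(1-t_y^2)$ give
\begin{align*}
r_z^2A_{xy}\le2\mu(Q_{0xz}+Q_{0yz}+Q_{xyz})+r_yQ_{0xz}+\mu Q_{0yz}.
\end{align*}
The case $r_y\le r_x$ is symmetric, and $A_{xy}=0$ if $r_xr_y=0$. Integrating, we get $\bar A\,E(r_{X_1}^2)\lesssim\mu q$. The constant map is the corner map of $x_0,x_0,x_0$, so $\Delta_R\le M_2\le4E(r_{X_1}^2)$, and \eqref{eq:rect} follows.

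We next construct maps into $\mathbb{R}$. They combine the two-anchor projection of \citet{faloutsos} with the device, familiar from correlation clustering \citep{bansal}, of reading signs from one pivot. For $b\in\mathcal{X}$ with $r_b\ge\mu/2$, let
\begin{align*}
f_b(x)=r_x\chi_x,\qquad\chi_x=\begin{cases}c_{xb},&r_x<\mu/2,\\ \mathrm{sign}(c_{xb}),&r_x\ge\mu/2,\end{cases}
\end{align*}
where $\mathrm{sign}(0)=1$, and put $\Delta_L=\inf_b\Delta(f_b)$. We have
\begin{align}\label{eq:expand}
d_{xy}^2-d_{f_b}(x,y)^2=r_x^2(1-\chi_x^2)+r_y^2(1-\chi_y^2)+2r_xr_y(\chi_x\chi_y-c_{xy}).
\end{align}
With $\kappa_x=(1-c_{xb}^2)\mathbb{I}(r_x\ge\mu/2)$, the definitions give
\begin{align*}
r_br_x^2(1-\chi_x^2)\le A_{xb},\qquad|\chi_x-c_{xb}|\le\kappa_x,\qquad r_br_x\kappa_x\le2A_{xb}/\mu.
\end{align*}
Furthermore, the twist $\Phi$ of $x,y,b$ satisfies
\begin{align*}
r_br_xr_y|c_{xy}-c_{xb}c_{yb}|\le\Phi+r_br_xr_y(\kappa_x+\kappa_y).
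\end{align*}
This is clear if $b$ comes last in the sorting. If, say, $y$ comes last, then $r_y\ge\mu/2$ and the bound follows from the identity
\begin{align*}
c_{xy}-c_{xb}c_{yb}=c_{xy}(1-c_{yb}^2)-c_{yb}(c_{xb}-c_{xy}c_{yb}).
\end{align*}
Inserting these estimates into \eqref{eq:expand}, we obtain
\begin{align*}
r_b|d_{xy}^2-d_{f_b}(x,y)^2|\le2\Phi+A_{xb}+A_{yb}+\frac8\mu(r_yA_{xb}+r_xA_{yb}).
\end{align*}
Integrate with respect to $P$ over $x$, $y$ and the set of $b$ with $r_b\ge\mu/2$. The integral of $r_b$ over this set is at least $\mu/2$, and so $\mu\Delta_L/2\le2\bar\Phi+18\bar A$. Combining this with \eqref{eq:rect} and cancelling $\mu$ gives
\begin{align}\label{eq:product}
M_4L(P)R(P)\le\Delta_L\Delta_R\lesssim q.
\end{align}
By \eqref{eq:q}, this is the lower bound in \eqref{eq:main}, and the inequality in (i) follows.

Conversely, if $\min\{L(P),R(P)\}=0$, then the sides of the triangle $X_1,X_2,X_3$ are limits in probability of the sides of degenerate triangles. Hence $Q_{X_1X_2X_3}=0$ almost surely and $O(P)=1/2$, completing (i).

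Finally, write $d_{ij}=d(X_i,X_j)$ and $Z=(d_{13}^2+d_{24}^2-d_{14}^2-d_{23}^2)/2$. Expanding the square,
\begin{align}\label{eq:Z}
0\le E(Z^2)=M_2^2-2M_4\{O(P)-1/2\}.
\end{align}
Since $V(P)=1-M_2^2/M_4$, this is the upper bound in \eqref{eq:main}. By Jensen's inequality, $M_4O(P)=E[\{E(d_{12}^2\mid X_1)\}^2]\ge M_2^2$, which gives the other half of (ii).
\end{proof}

\begin{lemma}\label{lem:example}
For $\ell,h>0$, consider the corners $v_0,\ldots,v_3$ of $\mathcal{R}_{\ell,\ell}$ and the point $z=(-h,0)$ in the Manhattan plane. Then,
\begin{itemize}
\item[(i)] The only non-degenerate triangle is $z,v_1,v_2$, and it has $Q=16h\ell^2(h+2\ell)$.
\item[(ii)] Every map into $\mathbb{R}$ changes some distance among $v_0,\ldots,v_3$ by at least $\ell/2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:example}]
Part (i) is checked directly from $d(z,v_i)=h+d(v_0,v_i)$. For (ii), let $y_i\in\mathbb{R}$ be the image of $v_i$ and assume, by symmetry, that $y_0\le y_3$ and $y_1\le y_2$. If all errors were below $\ell/2$, we would have
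\begin{align*}
3\ell<(y_3-y_0)+(y_2-y_1)=(y_3-y_1)+(y_2-y_0)<3\ell,
\end{align*}
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:gw}]
In this proof the constants may depend on $p$. For the upper bound, scale so that $M_4=1$. A constant map gives $D_4(P)\le1$, and $D_p(P)\le D_2(P)$ for $p\le2$. It thus suffices to treat $2\le p<4$.

Consider the maps $f_b$ and $g$ from the proof of Theorem~\ref{theo:main}. Since $r_x-\mu/2\le|f_b(x)|\le r_x$, comparing both distances with $\max(r_x,r_y)$ shows that
\begin{align*}
|d_{xy}-d_{f_b}(x,y)|\le2\min(r_x,r_y)+\mu/2.
\end{align*}
Now $\min(r_x,r_y)^8\le r_x^4r_y^4$. Suppressing the arguments $X_1,X_2$, we get $E|d-d_{f_b}|^8\lesssim1$ from \eqref{eq:base}. Similarly, \eqref{eq:growth} gives $E|d-d_g|^4\lesssim1$. As $E|d-d_f|^2\le\Delta(f)$ for every map $f$, H\"older's inequality yields
\begin{align*}
E|d-d_{f_b}|^p\lesssim\Delta(f_b)^{(8-p)/6},\qquad E|d-d_g|^p\lesssim\Delta(g)^{(4-p)/2}.
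\end{align*}
Each map induces a coupling, so both left-hand sides are at least $D_p(P)^p$. Using
\begin{align}\label{eq:gamma}
\frac1{\gamma(p)}=\frac{6p}{8-p}+\frac{2p}{4-p}
\end{align}
and \eqref{eq:product}, we conclude that $D_p(P)^{1/\gamma(p)}\lesssim\Delta_L\Delta_R\lesssim O(P)-1/2$.

For the lower bound, it is enough to treat small $\epsilon$, as the supremum is monotone. Our examples are finitely supported, and for such $P$ it suffices to bound the cost $E|d-d_f|^p$ of maps from below. Indeed, given a coupling, draw the values $f(x)$ independently from the conditional laws of $Y_1$ given $X_1=x$. The expected cost of $f$ is at most the cost of the coupling.

Let first $p\le2$. Take three equally weighted points at mutual distances $1$, and a fourth point of mass $h^{-2}$ at distance $h\ge2$ from each of them. Then $M_4\asymp h^2$ and $q\asymp1$, so that $O(P)-1/2\asymp h^{-2}$. The image of the equilateral triangle in a line or a rectangle is degenerate, and so one of its sides changes by at least $1/3$. Thus $D_p(P)\gtrsim h^{-1/2}$, and we take $h$ to be a large multiple of $\epsilon^{-1/2}$.

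For $2<p\le4$, use the space in Lemma~\ref{lem:example} with $\ell\ge1$ and $h\ge5\ell$. Put the mass $\ell^{-4}/5$ on each of $v_1,v_2,v_3$, the mass $h^{-4}/5$ on $z$, and the rest, which is at least $1/5$, on $v_0$. Then $M_4\asymp1$ and, by Lemma~\ref{lem:example}(i) and \eqref{eq:q},
\begin{align*}
O(P)-1/2\asymp\ell^{-6}h^{-2}.
\end{align*}
A map that changes some distance among $v_0,\ldots,v_3$ by at least $\ell/2$ has cost $\gtrsim\ell^{p-8}$. By Lemma~\ref{lem:example}(ii), any other admissible map goes into a rectangle, and it sends $v_0,\ldots,v_3$ to four distinct corners. It then puts $z$ within $5\ell/2\le h/2$ of the image of $v_0$, and has cost $\gtrsim h^{p-4}$. Hence
\begin{align*}
D_p(P)^p\gtrsim\min(\ell^{p-8},h^{p-4}).
\end{align*}
For $p=4$, take $\ell=1$ and let $h\to\infty$. For $p<4$, take $\ell=u^{-p/(8-p)}$ and $h=5u^{-p/(4-p)}$ with $u\in(0,1]$. Then $D_p(P)\gtrsim u$, while $O(P)-1/2\asymp u^{1/\gamma(p)}$ by \eqref{eq:gamma}. Choosing $u$ to be a small multiple of $\epsilon^{\gamma(p)}$ completes the proof.
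\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:manhattan}]
Each of $v_0,v_1,v_3$ has mass at least $1/5$, so $M_4\asymp1$. Lemma~\ref{lem:example}(i) and \eqref{eq:q} give $O(P_{s,t})-1/2\asymp st$. The points $z,v_0,v_1,v_3$ are isometric to $0,1,2,3\in\mathbb{R}$, and sending $v_2$ to $2$ shows that $L(P_{s,t})\lesssim s$. Fixing the corners and sending $z$ to $v_0$ shows that $R(P_{s,t})\lesssim t$.

For the reverse bounds we use $|d^2-d_f^2|\ge|d-d_f|^2$. Lemma~\ref{lem:example}(ii) gives $L(P_{s,t})\gtrsim s$. Suppose that a map into a rectangle changes all distances among $z,v_0,v_1,v_3$ by less than $1/2$. These points then go to distinct corners, and complementary pairs of corners are equally far apart. This contradicts $d(z,v_3)=3$ and $d(v_0,v_1)=1$. Hence $R(P_{s,t})\gtrsim t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cat}]
Let $d_{ij}$ and $Z$ be as in \eqref{eq:Z}. Given $X_1\ne X_2$, the map
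\begin{align*}
f(x)=\frac{d(x,X_1)^2-d(x,X_2)^2}{2d_{12}}
\end{align*}
satisfies $d_f(X_3,X_4)=|Z|/d_{12}\le d_{34}$ by \eqref{eq:cs}. Therefore
\begin{align*}
d_{12}^2M_4^{1/2}L(P)\le d_{12}^2\Delta(f)=E(d_{12}^2d_{34}^2-Z^2\mid X_1,X_2).
\end{align*}
The two outer expressions vanish when $X_1=X_2$. Taking expectations and using \eqref{eq:Z} gives $M_2M_4^{1/2}L(P)\le2M_4\{O(P)-1/2\}$.
\end{proof}

\end{document}
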